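# SPURIOUS DYNAMIC TIME LAG REGRESSION: WHAT FITS & WHEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic Time Lag Regression (DTLR) explains an effect series $y$ by a cause series $x$ through the equation $y(t+g(x_t))=f(x_t)$. This paper asks what an exact fit of this equation on a finite, noiseless record proves. Can it be achieved with an unrelated effect, or with a wrong lag?

For a Langevin cause in dimension $D$, such spurious fits exist, with continuous $f$ and $g$, exactly when $D\ge3$. A constant lag requires $D\ge4$. In dimension three, neither $f$ nor $g$ can be Hölder continuous. From dimension four on, $f$ can have any Hölder exponent below one, whereas a constant lag limits the exponent to $(D-4)/(D-2)$. In no dimension can $f$ be Lipschitz, however irregular the time warp.

## 1 INTRODUCTION

Chandorkar et al. (2020) introduced DTLR to forecast the solar wind. A map $f$ predicts the value of the effect, and a map $g$ predicts its delay. Delays are never observed, so on real data the evidence for a learned $g$ is the quality of the fit. For identifiability, those authors assume that the time warp $\phi(t)=t+g(x_t)$ is continuous. Their synthetic benchmarks use a Langevin cause.

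We examine how much this evidence is worth in the most favourable situation, where the record is continuous, there is no noise, and the error is zero.

If the cause never visits a state twice, any continuous effect is a continuous function of it, and the question is how rough that function must be. If the cause does revisit a state, the model makes a testable prediction: both visits must produce the same effect after the same delay. A three-dimensional Langevin path revisits uncountably many states in every time interval. We show that one continuous lag function can nevertheless meet all these constraints for an unrelated effect. We then find the regularity that rules this out in each dimension.

**Related work.** Spurious regression between independent random walks is classical (Granger and Newbold, 1974). Phillips (1998) showed that linear regression on a growing number of independent Wiener processes can approximate a given path. Here three regressors give an exact fit, through a nonlinear link and a dynamic lag. Bubeck and Sellke (2021) bound from below the Lipschitz constant needed to fit noise on independent samples. Qian and Qian (2026) study how well a trajectory separates fixed delays in noisy linear models. We know of no earlier result on spurious fits with a state-dependent lag.

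Our Lipschitz result concerns the matching of two independent random objects. Basu and Sly (2014) proved that one Bernoulli sequence has a Lipschitz embedding into another. Budzinski and Sénizergues (2023) proved that homeomorphisms between independent Brownian trees cannot have Hölder exponents close to one. Our problem falls between the two, since exponent one fails and every smaller exponent succeeds when $D\ge 4$.

The proofs borrow the zero-dimensional selection principle of Michael (1956) and the good-box recursion of Chayes, Chayes and Durrett (1988). The idea that a differentiable curve cannot avoid random defects present at all scales comes from fractal percolation (Chayes, 1995; Buczolich et al., 2021). The constant-lag baseline follows from known near-intersection estimates (Aizenman, 1985) and is included for comparison.

**Organization of the paper.** Section 2 defines spurious fits and states the main theorem. Section 3 derives it from five propositions, which are proved in the appendices. Section 4 discusses its scope.

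## 2 EXACT FITS ON A FINITE RECORD

### 2.1 POSITION OF THE PROBLEM

The cause is the stationary Langevin process $dx_t=-\eta x_t\,dt+dB_t$ in $\mathbb R^D$, with $\eta>0$. Fix a record length $T>0$. A *fit* of an effect $y:\mathbb R^+\to\mathbb R$ is a pair of continuous maps $f:\mathbb R^D\to\mathbb R$ and $g:\mathbb R^D\to\mathbb R^+$ such that

$$y(\phi(t))=f(x_t),\qquad \phi(t)=t+g(x_t),\qquad 0\le t\le T. \tag{1}$$

Like any learned model, $f$ and $g$ may depend on the observed paths. We call a function *Hölder* if it is $\theta$-Hölder for some $\theta>0$.

**Assumption.** The effect follows one of two scenarios.

- *Unrelated series.* The effect is a scalar Langevin process independent of $x$. A fit is *spurious* if $\phi$ is not constant.
- *Linked series.* The effect is $y(a)=\langle w,x_{a-u_0}\rangle$, with $w\ne0$ and true lag $u_0\ge0$. A fit is *spurious* if there is an interval on which $\phi$ is not constant and $g(x_t)$ never equals $u_0$.

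Constant warps are set aside because they explain only one value of the effect. The first scenario tests whether the model can be refuted, and the second whether the lag is identified.

### 2.2 MAIN RESULT

**Theorem 2.1.** *In both scenarios, almost surely, the spurious fits are as follows.*

| $D$ | Constant $g$ | General $g$ |
|---|---|---|
| $1,2$ | None exists. | None exists. |
| $3$ | None exists. | They exist. Neither $f$ nor $g$ can be Hölder. |
| $4$ | They exist. $f$ cannot be Hölder. | $f$ can be $\theta$-Hölder for any $\theta<1$, but not Lipschitz. |
| $\ge5$ | $f$ can be $\theta$-Hölder for $\theta<\frac{D-4}{D-2}$, but not for $\theta>\frac{D-4}{D-2}$. | $f$ can be $\theta$-Hölder for any $\theta<1$, but not Lipschitz. |

Continuity therefore excludes spurious fits only when $D\le2$. A Lipschitz condition on $f$ excludes them in every dimension, with no further condition on $g$.

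## 3 THEORETICAL ANALYSIS

Negative results are proved in the *Brownian setting*. There $x$ and $y$ are independent standard Brownian motions, $T=1$, the warp takes values in a fixed interval $[0,R]$ with $R\ge1$, and $g$ may have either sign. Appendix A shows that this suffices.

### 3.1 THE FIXED LAG BASELINE

Put $\nu_D=(D-2)/(2D-8)$ for $D\ge5$, and $\nu_4=\infty$.

**Proposition 3.1.** *In the Brownian setting, the following hold almost surely.*

*(a) If $D\ge5$ and $\nu>\nu_D$, then $|x_s-x_t|\ge c|s-t|^\nu$ on $[0,1]$ for some $c>0$.*

*(b) Let $\rho(\delta)=0$ if $D\le3$. Otherwise let $\rho(\delta)=\delta^\nu$ with $1/2<\nu<\nu_D$. For all small $\delta=2^{-n}$ and all $u\in[0,R]$, there are $s,t\in[0,1]$ with*

$$|x_s-x_t|\le\rho(\delta),\qquad |y(s+u)-y(t+u)|\ge\sqrt\delta/2 .$$

*Proof.* See Appendix B. ■

### 3.2 BUILDING SPURIOUS FITS

If $x_s=x_{s+d}$, then Eq. (1) forces

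$$y(a+d)=y(a)\qquad\text{at } a=\phi(s). \tag{2}$$

A double point thus imposes one equation on one unknown lag. In dimension three there are no triple points, and all these equations can be solved together.

Call $y$ *oscillating* if it is continuous, unbounded above and below, monotone on no interval, and if $y(\cdot+d)-y$ vanishes identically on no interval for any $d>0$. Langevin paths are almost surely oscillating (Appendix A).

**Proposition 3.2.** *Let $D=3$. Almost every cause path has the following property. For every oscillating $y$, every continuous $g_0\ge0$ and every $\varepsilon>0$, there is a fit with $g(x_t)=g_0(x_t)$ outside a set of times of measure at most $\varepsilon$.*

*Proof.* See Appendix C. ■

In higher dimensions the cause only comes close to its past states. The warp can then be slowed down during these near-loops.

**Proposition 3.3.** *Let $D\ge4$. Almost every cause path has the following property. Let $y$ be locally Hölder of every exponent below $1/2$, let $g_0\ge0$ be continuous, and let $\varepsilon>0$ and $0<\theta<1$. Then there is a fit with $\theta$-Hölder $f$ and $|g(x_t)-g_0(x_t)|\le\varepsilon$ on $[0,T]$.*

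*This $g$ is Hölder if $D\ge5$ and Lipschitz if $D\ge7$. If $g_0$ is constant, $\phi$ can be taken strictly increasing.*

*Proof.* See Appendix D. ■

In both propositions the effect and the desired lag $g_0$ can be chosen freely after the cause has been observed.

### 3.3 RULING OUT SPURIOUS FITS

**Proposition 3.4.** *In the Brownian setting, almost surely, there is no fit if $D\le2$. If $D=3$, there is no fit in which $f$ or $g$ is Hölder.*

*Proof.* See Appendix E. ■

Dimension three is critical for both series. Among loops of duration $\delta$, the cause comes within about $e^{-1/\delta}$ of a triple point. A search over lags makes three values of the effect agree to about the same accuracy. The proof uses the scales at which the cause wins by a large constant in the exponent.

**Proposition 3.5.** *In the Brownian setting, for any $D$, there is almost surely no non-constant continuous $\phi:[0,1]\to[0,R]$ and Lipschitz $f$ with $y\circ\phi=f\circ x$.*

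*Proof.* See Appendix F. ■

Here $\phi$ need not have the form $t+g(x_t)$, so the statement covers arbitrary continuous time warping.

### 3.4 CONSEQUENCES

*Proof of Theorem 2.1.* For $D\ge4$ the cause path is injective. For any constant $u\ge0$, the formula $f(x_t)=y(t+u)$ therefore gives a fit after extension to $\mathbb R^D$. When $D\ge5$, Proposition 3.1(a) makes $f$ $\theta$-Hölder for $\theta<1/(2\nu_D)=(D-4)/(D-2)$.

Proposition 3.1(b) excludes constant-lag fits when $D\le3$. For $D\ge4$ and $\theta$-Hölder $f$, it gives $\sqrt\delta/2\le C\delta^{\nu\theta}$. Hence $\theta\le1/(2\nu)$ for all $\nu\in(1/2,\nu_D)$. This proves the first column.

For the second column, apply Propositions 3.2 and 3.3 with small $\varepsilon$ and constant $g_0$, different from $u_0$ in the linked scenario. The resulting fits are spurious. Propositions 3.4 and 3.5 give the negative statements. ■

The thresholds also govern approximate fits by Lipschitz models.

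**Corollary 3.6.** *In the Brownian setting with $D\ge7$, allow a uniform error $\varepsilon\to0$ in Eq. (1). Almost surely, with a constant lag in a fixed bounded window, the least Lipschitz constant of $f$ is $\varepsilon^{-2/(D-4)+o(1)}$. For every $\kappa>0$, a single Lipschitz $g$ with strictly increasing warp reduces it to $O(\varepsilon^{-\kappa})$.*

*Proof.* Mollifying a $\theta$-Hölder $f$ at scale $c\varepsilon^{1/\theta}$ gives error $\varepsilon$ and Lipschitz constant $O(\varepsilon^{1-1/\theta})$. This yields both upper bounds. For the lower bound, use Proposition 3.1(b) with $8\varepsilon\le\sqrt\delta\le16\varepsilon$. Then $f$ varies by at least $2\varepsilon$ over a distance at most $(16\varepsilon)^{2\nu}$. Finally, $2\nu_D-1=2/(D-4)$. ■

## 4 DISCUSSION AND PERSPECTIVES

On a finite record, continuity of the warp protects against spurious fits only in dimensions one and two. In dimension ten, that of the original synthetic benchmarks, spurious fits survive much stronger conditions on the lag. It can be Lipschitz, nearly constant and free of overtaking, while $f$ has Hölder exponent $0.99$. With an exactly constant lag the exponent cannot exceed $3/4$. A Lipschitz bound on $f$ does exclude exact spurious fits, but Corollary 3.6 shows that the margin is smaller than any power.

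The results concern the model class in continuous time, and do not say which fit a given training algorithm finds. In Proposition 3.2 the lag may be large on the exceptional times. We have not settled whether $g$ can also be Hölder when $D=4$, nor the endpoint exponent for constant lags. The growth rate hidden in $O(\varepsilon^{-\kappa})$ is also open.

## APPENDIX A PRELIMINARIES

### A.1 REDUCTION TO BROWNIAN MOTION

By Girsanov's theorem, the increments of a Langevin process on a compact interval have a law equivalent to that of Brownian increments. Almost sure properties of increments therefore transfer.

A spurious fit provides intervals $I,J$ with rational endpoints such that $\phi(I)\subset J$ and $\phi$ is not constant on $I$. In the linked scenario they can be taken so short that $I$ and $J-u_0$ are disjoint. In both scenarios, the increments of $x$ on $I$ and of a multiple of $y$ on $J$ then have a joint law equivalent to that of independent Brownian motions.

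Translating and rescaling gives the Brownian setting. There are countably many pairs $(I,J)$, so negative results transfer.

### A.2 FACTS USED

Brownian paths are nowhere monotone and locally Hölder of every exponent below $1/2$. We extend them to negative times when convenient. Continuous and Hölder real functions on compact sets extend to $\mathbb R^D$ with the same regularity and bounds (Tietze, McShane). We also use four further facts.

**(F1)** Almost surely, a Brownian path on $[0,1]$ has triple points if $D\le2$, no triple points if $D=3$, and no double points if $D\ge4$. This is due to Dvoretzky, Erdős, Kakutani and Taylor; see Mörters and Peres (2010, Chapter 9).

**(F2)** For $\kappa\le1/2$, the $\kappa$-neighbourhood of a planar Brownian path on $[0,1]$ has expected area at most $C/\log(1/\kappa)$ (Spitzer, 1964).

**(F3)** Almost surely, a scalar Brownian path oscillates by at least $\ell^2/16$ on every subinterval of $[0,R]$ of small enough length $\ell$.

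Indeed, some dyadic increment of level $n$ is below $4^{-n}$ in modulus with probability $O(2^{-n/2})$, which is summable. An interval of length $\ell$ contains a dyadic one of length at least $\ell/4$.

**(F4)** Let $V$ be an $\mathbb R^3$-valued process on an interval, locally Hölder of every exponent below $1/2$, with locally uniformly bounded marginal densities. Then $V$ almost surely never vanishes.

Indeed, a zero in a compact subinterval forces $|V|\le\ell^{0.4}$ at some point of a grid of mesh $\ell$, for all small $\ell$. This has probability $O(\ell^{0.2})$.

Now let $y$ be a Langevin path and take rationals $a_1<a_2<a_3$. Apply (F4) to $d\mapsto(y(a_i+d)-y(a_i))_{i\le3}$ on $d>a_3-a_1$. It follows that no $y(\cdot+d)-y$ vanishes on an interval. Since $y$ is nowhere monotone and unbounded in both directions, it is oscillating.

## APPENDIX B PROOF OF PROPOSITION 3.1

**(a)** Let $\delta=2^{-n}$ and $\ell=\delta^{2\nu}$, and fix a small $\epsilon>0$. Suppose $|x_s-x_t|\le\delta^\nu$ with $\delta\le t-s\le2\delta$. For large $n$, two points of the grid of mesh $\ell$, with gap in $[\delta/2,3\delta]$, then have images within $\ell^{1/2-\epsilon}$. The expected number of such grid pairs is at most

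$$C\delta\ell^{-2}\big(\ell^{1/2-\epsilon}\delta^{-1/2}\big)^D=C\delta^{(\nu-\nu_D)(D-4)-2\nu D\epsilon}.$$

This is summable in $n$. Borel–Cantelli handles small gaps, and injectivity with compactness handles the others.

**(b)** For $r\le1/2$, let $Z$ be the area of $\{(s,t)\in[0,1]\times[2,3]:|x_s-x_t|\le r\}$. Then $\mathbb EZ\ge cr^D$.

If $(s,t)$ and $(s',t')$ both belong to this set, then $|(x_{t'}-x_t)-(x_{s'}-x_s)|\le2r$. Integrating first over the independent increment $x_2-x_1$, and writing $v=|s-s'|+|t-t'|$, gives

$$\mathbb EZ^2\le Cr^D\int_0^2v\,\min(1,r^Dv^{-D/2})\,dv .$$

So $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ is at least $c$ for $D\le3$, $c/\log(1/r)$ for $D=4$, and $cr^{D-4}$ for $D\ge5$. For $D\le3$, letting $r\to0$ gives an exact double point with probability at least $c$.

Cut $[0,1]$ into blocks of length $3\delta$ and apply this to each block, with $r=\rho(\delta)/\sqrt\delta$. The blocks are independent, and $(\nu_D-\frac12)(D-4)=1$ for $D\ge5$. Chernoff's bound and Borel–Cantelli give $\epsilon>0$ such that, for all large $n$, at least $\delta^{-\epsilon}$ blocks contain a pair with $t_i-s_i\ge\delta$ and $|x_{s_i}-x_{t_i}|\le\rho(\delta)$.

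Condition on $x$. For fixed $u$, the increments $y(t_i+u)-y(s_i+u)$ are independent. Each has modulus at most $\sqrt\delta$ with probability below $0.7$. The probability that all do so, for some $u$ in a grid of mesh $\delta^2$, is $O(\delta^{-2}\,0.7^{\delta^{-\epsilon}})$, which is summable. Moving $u$ by at most $\delta^2$ changes each increment by $o(\sqrt\delta)$, uniformly. ■

## APPENDIX C PROOF OF PROPOSITION 3.2

### C.1 THE DOUBLE POINTS

Let $\mathcal K=\{(s,d):0\le s<s+d\le T,\ x_s=x_{s+d}\}$. By (F4), $\mathcal K$ almost surely misses any given line. This has two consequences.

First, $\mathcal K$ contains no point with $s$ or $d$ rational. Every compact subset of $\mathcal K$ therefore splits into finitely many disjoint compact pieces of arbitrarily small diameter.

Second, by Fubini, the times $s$ and $s+d$ arising from $\mathcal K$ form a null set. Choose a compact $A\subset[0,T]$ avoiding them, of measure at least $T-\varepsilon$.

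By (F1), the map $\pi(s,d)=x_s$ is injective on $\mathcal K$. Its image is disjoint from $x(A)$.

**Lemma C.1.** *Let $\mathcal K'\subset\mathcal K$ be compact and $G:\mathcal K'\times[0,\lambda]\to\mathbb R$ continuous. Suppose each $G(z,\cdot)$ takes both signs and vanishes identically on no interval. Then there is a continuous $v:\mathcal K'\to[0,\lambda]$ with $G(z,v(z))=0$.*

*Proof.* Say that a closed interval *brackets* $z$ if $G(z,\cdot)$ has strictly opposite signs at its endpoints. Such an interval also brackets all points near $z$. It contains arbitrarily short intervals bracketing $z$, because the non-zeros of $G(z,\cdot)$ are dense.

By compactness and the splitting property, we can choose inductively nested intervals $J_n(z)$ that bracket $z$, have length at most $2^{-n}$, and are locally constant in $z$. Their common point $v(z)$ is a zero. It is a uniform limit of locally constant functions, hence continuous. ■

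### C.2 CORRECTING THE LAG

Write $y_d=y(\cdot+d)-y$. For all $R,\lambda>0$ there is $\delta(R,\lambda)>0$ such that, for $0<d\le\delta(R,\lambda)$, the function $y_d$ takes both signs on every subinterval of $[0,R]$ of length $\lambda$. Otherwise, along some sequence $d_n\to0$, the $y_{d_n}$ would keep one weak sign on a common interval, and $y$ would be monotone there.

Let $R_0=T+\max_{t\le T}g_0(x_t)$. Each $y_d$ takes both signs on $[R_0,\infty)$, since otherwise $y$ would be bounded on one side. Hence there is $\ell$ such that every $y_d$ with $0<d\le T$ takes both signs on $[R_0,R_0+\ell]$. This follows from the previous paragraph for small $d$, and from compactness for the others.

Set $\lambda_1=R_0+\ell$, $\lambda_k=2^{-k}$ for $k\ge2$, and $R=R_0+\sum_k\lambda_k$. Choose rationals $\delta_0>\delta_1>\cdots$ tending to zero, with $\delta_0>T$ and $\delta_{k-1}\le\delta(R,\lambda_k)$ for $k\ge2$. The sets

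$$\mathcal K_k=\mathcal K\cap\{\delta_k\le d\le\delta_{k-1}\},\qquad k\ge1,$$

are compact and disjoint, and they cover $\mathcal K$.

Suppose $g_{k-1}$ has been built, with $0\le g_{k-1}-g_0\le\sum_{j<k}\lambda_j$. By the choice of constants, Lemma C.1 applies on $\mathcal K_k\times[0,\lambda_k]$ to

$$G((s,d),v)=y_d\big(s+g_{k-1}(x_s)+v\big).$$

The compact set $\pi(\mathcal K_k)$ is homeomorphic to $\mathcal K_k$. It is disjoint from the compact set $x(A)\cup\bigcup_{j<k}\pi(\mathcal K_j)$. Tietze's theorem gives a continuous $v_k:\mathbb R^3\to[0,\lambda_k]$ equal to $v\circ\pi^{-1}$ on the first set and to zero on the second. Put $g_k=g_{k-1}+v_k$.

The $g_k$ converge uniformly to a continuous $g\ge0$, equal to $g_0$ on $x(A)$ and to $g_k$ on $\pi(\mathcal K_k)$. So Eq. (2) holds on all of $\mathcal K$. The continuous function $y\circ\phi$ is thus constant on the fibres of the quotient map $x:[0,T]\to x([0,T])$. It factors as $f\circ x$ with $f$ continuous, and $f$ extends to $\mathbb R^3$. ■

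## APPENDIX D PROOF OF PROPOSITION 3.3

**Lemma D.1.** *Let $D\ge4$. Almost surely, for every $0<q<2$, every subinterval of $[0,T]$ carries a probability measure $\mu$ such that, for some $C$,*

$$\mu([s,t])\le C|x_s-x_t|^q\qquad(0\le s\le t\le T).$$

*Proof.* It suffices to treat a fixed $q$. Take an even $b\ge8$ with $\gamma=1-\log2/\log b\ge q/2$. For a $b$-adic interval $I$, let $I^*$ be the concentric interval three times as long. Call $I$ *clean* if

$$|x_s-x_t|\ge\lambda|I|^{1/2}\quad\text{whenever }s,t\in I^*\text{ and }|s-t|\ge|I|/b .$$

By scaling, the probability $p$ of not being clean does not depend on $I$. By (F1), we can fix $\lambda>0$ with $p\le1/(4b^2)$.

Call $I$ *$0$-good* if it is clean. Call it *$(n+1)$-good* if it is clean and at least $b/2$ of its children are $n$-good. These events decrease in $n$ and depend only on the increments in $I^*$.

Let $p_n$ be the probability of not being $n$-good. Among any four children, two have non-overlapping enlargements. Therefore

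$$p_{n+1}\le p+b^2p_n^2,$$

and $p_n\le2p$ by induction. So with probability at least $1/2$, $I$ is *good*, meaning $n$-good for all $n$. A good interval is clean and has at least $b/2$ good children.

Every rational interval contains infinitely many $b$-adic intervals with disjoint enlargements. Almost surely it thus contains a good one, $I_0$. Starting from $I_0$, repeatedly divide the mass equally among $b/2$ good children. The limit measure $\mu$ has no atoms and gives mass $(|I|/|I_0|)^\gamma$ to each selected $I$.

Suppose $\mu([s,t])>0$ and $t-s\le|I_0|$. Then $[s,t]$ meets a selected $I$ with $|I|/b\le t-s\le|I|$. It lies in $I^*$, so

$$\mu([s,t])\le3(|I|/|I_0|)^\gamma\le C|x_s-x_t|^{2\gamma}.$$

For $t-s\ge|I_0|$, the distance $|x_s-x_t|$ is bounded below, by injectivity and compactness. Since the path is bounded and $2\gamma\ge q$, the lemma follows. ■

Now fix $q$ with $\max(1,2\theta)<q<2$. Let $\mathcal V$ be the vector space of functions $\psi$ on $[0,T]$ that satisfy $|\psi(s)-\psi(t)|\le C|x_s-x_t|^q$ for some $C$.

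Given a continuous $\psi$, take a fine grid $(t_j)$ and a measure $\mu_j$ from the lemma on each cell $[t_j,t_{j+1}]$. The function

$$t\mapsto\psi(0)+\sum_j\big(\psi(t_{j+1})-\psi(t_j)\big)\,\mu_j([0,t])$$

belongs to $\mathcal V$ and is uniformly close to $\psi$. It is nondecreasing if $\psi$ is. The space $\mathcal V$ also contains a strictly increasing function. To get one, sum the distribution functions given by the lemma over all rational intervals, with rapidly decreasing positive weights.

We can therefore choose $\phi\in\mathcal V$ with $0\le\phi(t)-t-g_0(x_t)\le\varepsilon$, strictly increasing if $g_0$ is constant. On the path, define

$$g(x_t)=\phi(t)-t,\qquad f(x_t)=y(\phi(t)).$$

Both are continuous, by injectivity. As $y$ is locally $(\theta/q)$-Hölder, $f$ is $\theta$-Hölder.

Since $q>1$, $\phi(t)$ is a Lipschitz function of $x_t$. For $D\ge5$, Proposition 3.1(a) gives $|s-t|\le C|x_s-x_t|^{1/\nu}$ for every $\nu>\nu_D$. Hence $g$ is Hölder. It is Lipschitz when $\nu_D<1$, that is, when $D\ge7$. Extending $f$ and $g$ to $\mathbb R^D$ ends the proof. ■

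## APPENDIX E PROOF OF PROPOSITION 3.4

### E.1 TRIPLE COINCIDENCES OF THE EFFECT

**Lemma E.1.** *Let $0<\delta\le1$, $d,d'\ge\delta$ and $0<\kappa\le1/2$. The probability that some $a\in[0,R]$ satisfies*

$$|y(a+d)-y(a)|\le\kappa\sqrt\delta\quad\text{and}\quad|y(a+d+d')-y(a)|\le\kappa\sqrt\delta$$

*is at most $CR/(\delta\log(1/\kappa))$.*

*Proof.* By scaling and a union bound over $O(R/\delta)$ intervals, it suffices to treat $\delta=1$ and $a\in[0,1/2]$. Put

$$V_a=\big(y(a+d)-y(a),\ y(a+d+d')-y(a+d)\big).$$

The process $V_a-V_0$ is built from the increments of $y$ on three disjoint intervals of length $1/2$. It is a fixed invertible linear image of a planar Brownian motion.

Given these increments, $V_0$ has independent Gaussian coordinates of variance at least $1/2$, hence a bounded density. The event requires $-V_0$ to lie within $3\kappa$ of the range of $V-V_0$. Apply (F2). ■

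If $D\le2$, condition on $x$ and pick a triple point $x_s=x_{s+d}=x_{s+d+d'}$. By Eq. (2), any fit realizes the event of Lemma E.1 for every $\kappa$, with $\delta=\min(d,d')$. This has probability zero.

### E.2 NEAR-TRIPLE POINTS OF THE CAUSE

From now on $D=3$.

**Lemma E.2.** *For $0<r\le1/2$, with probability at least $c/\log(1/r)$, there are $s,s'\in[0,1]$, $t\in[2,3]$ and $t'\in[4,5]$ with*

$$|s-s'|\le r,\qquad x_s=x_t,\qquad x_{s'}=x_{t'}.$$

*Proof.* Let $k_\epsilon$ be the uniform density on the ball of radius $\epsilon\le1$. Put

$$Z_\epsilon=\frac1r\int k_\epsilon(x_t-x_s)\,k_\epsilon(x_{t'}-x_{s'})\,\mathbf 1_{|s-s'|\le r}\;ds\,ds'\,dt\,dt',$$

the integral being over the stated ranges. The Gaussian vector $(x_t-x_s,x_{t'}-x_{s'})$ has uniformly bounded and uniformly nondegenerate covariance. So $\mathbb EZ_\epsilon\ge c$.

Let $j\in\{2,4\}$. Given the path up to time $j-1$, the position at any time in $[j,j+1]$ has a bounded density. The time integral of the heat kernel is $C/|z|$, and averaging over balls does not increase this superharmonic function. Hence, for any points $z_1,z_2$,

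$$\mathbb E\Big[\prod_{i=1,2}\int_j^{j+1}k_\epsilon(x_t-z_i)\,dt\ \Big|\ x|_{[0,j-1]}\Big]\le\frac C{|z_1-z_2|}.$$

Apply this with $j=4$ and then $j=2$. Next use Cauchy–Schwarz and $\mathbb E|x_v|^{-2}=1/v$. Integrating over $|s_1-s_1'|\le r$ and $|s_2-s_2'|\le r$, we get

$$\begin{aligned}\mathbb EZ_\epsilon^2&\le\frac C{r^2}\int\mathbb E\big[|x_{s_1}-x_{s_2}|^{-1}|x_{s_1'}-x_{s_2'}|^{-1}\big]\\&\le\frac C{r^2}\int|s_1-s_2|^{-1/2}|s_1'-s_2'|^{-1/2}\\&\le C\int_0^1\frac{dv}{\sqrt{v(v+r)}}\le C\log(1/r).\end{aligned}$$

Thus $\mathbb P(Z_\epsilon>0)\ge c/\log(1/r)$. These events decrease as $\epsilon\downarrow0$. On their intersection, compactness gives exact equalities. ■

Fix an integer $M\ge1$ and put $r_n=\exp(-M2^n)$. Let $E_n$ be the event that some level-$n$ dyadic subinterval of $[0,1]$, rescaled to $[0,5]$, realizes the event of Lemma E.2 with $r=r_n$. By independence, $\mathbb P(E_n)\ge1-e^{-c/M}$.

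**Lemma E.3.** *Almost surely, $E_n$ occurs for infinitely many $n$.*

*Proof.* Let $\mathcal S_n$ be the $\sigma$-field of events that are invariant under reversing the sign of the increments on any level-$n$ interval. Then $E_n\in\mathcal S_n$.

Take $h\in L^2([0,1];\mathbb R^3)$ and $X=\exp(\int h\cdot dx-\frac12\int|h|^2)$. Averaging over signs gives

$$\mathbb E\big[\mathbb E[X|\mathcal S_n]^2\big]=\prod_{I\text{ of level }n}\cosh\Big(\int_I|h|^2\Big)\longrightarrow1 .$$

So $\mathbb E[X|\mathcal S_n]\to\mathbb EX$ in $L^2$. These variables span a dense subspace, so the convergence holds for every square-integrable $X$.

Apply it to the indicator of $F=\bigcap_{n\ge n_0}E_n^c$. We get $0=\mathbb P(E_n\cap F)=\mathbb P(E_n)\mathbb P(F)+o(1)$. Hence $\mathbb P(F)=0$. ■

### E.3 CONCLUSION

If $g$ is Hölder, so is $\phi$. The same is true if $f$ is Hölder. Indeed, the oscillation of $y$ between $\phi(s)$ and $\phi(t)$ is at most that of $f\circ x$ on $[s,t]$, and (F3) applies. It remains to exclude $\gamma$-Hölder warps for each rational $\gamma\in(0,1)$.

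Condition on $x$. For each $n$ with $E_n$, pick corresponding times $s,s',t,t'$. Define $d=t-s$ and $d'=t'-s'-d$. For large $n$, both are at least $\delta=2^{-n}/10$.

Suppose a fit has a $\gamma$-Hölder warp, and put $a=\phi(s)$ and $a'=\phi(s')$. By Eq. (2),

$$y(a+d)=y(a),\qquad y(a'+d+d')=y(a'),\qquad|a-a'|\le Cr_n^\gamma .$$

The Hölder continuity of $y$ gives

$$|y(a+d+d')-y(a)|\le Cr_n^{0.4\gamma}\le r_n^{\gamma/3}\sqrt\delta$$

for all large such $n$. So the event of Lemma E.1, with $\kappa=r_n^{\gamma/3}$, occurs for all but finitely many of these infinitely many $n$.

Each of these events has conditional probability at most $CR/(\gamma M)$, with $C$ an absolute constant. By Fatou's lemma, the same bound holds for the existence of the fit. Letting $M\to\infty$ ends the proof. ■

## APPENDIX F PROOF OF PROPOSITION 3.5

Suppose $\phi(t_1)\ne\phi(t_2)$ with $t_1<t_2$. For $a$ between these two values, the first passage time $\tau(a)=\inf\{t\ge t_1:\phi(t)=a\}$ is monotone in $a$, and $y(a)=f(x_{\tau(a)})$.

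Restrict $a$ to a rational interval, rescale $y$, and reverse its time if needed. It then suffices to exclude, for each integer $L$, a nondecreasing $\tau:[0,1]\to[0,1]$ with

$$|y(a)-y(a')|\le L\,|x_{\tau(a)}-x_{\tau(a')}|\qquad(a,a'\in[0,1]). \tag{3}$$

### F.1 THE CAUSE IS CALM AT MOST SCALES

Let $\omega(t,\ell)$ be the diameter of $x([t-\ell,t+\ell])$. For fixed $t$, consider

$$S=\sum_{n=1}^m2^{n/2}\,\omega(t,2^{1-n}).$$

Its mean is at most $Cm$. It is a supremum of Wiener integrals whose integrands are bounded in norm by $\sum_{n\le m}2^{n/2}\mathbf 1_{|s-t|\le2^{1-n}}$. These integrals have variance at most $Cm$. Gaussian concentration gives $\mathbb P(S>\mathbb ES+z)\le e^{-z^2/(2Cm)}$. Hence $\mathbb P(S>C_0m)\le4^{-m}$ for some constant $C_0=C_0(D)$.

Take a union bound over the multiples of $2^{-m}$ in $[0,1]$. Almost surely, for all large $m$ and all $t\in[0,1]$,

$$\sum_{n=1}^m2^{n/2}\,\omega(t,2^{-n})\le C_0m .$$

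Put $K=12C_0$. Markov's inequality and a shift of the index show that, for every $t\in[0,1]$,

$$\{n:\ \omega(t,8\cdot2^{-n})\le K2^{-n/2}\}\quad\text{has lower density at least }3/4. \tag{4}$$

### F.2 COARSE ALIGNMENTS MAKE MANY ERRORS

Let $p>0$ be the probability that a standard normal variable exceeds $LK$ in modulus. Fix a power of two $N$ with $2\log(e(N+1))/N\le p/32$.

Let $\delta=2^{-n}\le1/N$. Divide $[0,1]$ into *cells* of length $\delta$, grouped into $k=2^n/N$ *blocks* of $N$ cells. A *skeleton* is a nondecreasing $\sigma:[0,1]\to[0,1]$ that is affine on each block and takes values in $\delta\mathbb Z$ at block endpoints. The number of skeletons is

$$\binom{2^n+k+1}{k+1}\le(e(N+1))^{k+1}\le\exp(p2^{n-5}).$$

A cell $[c,c+\delta]$ is *calm* for $\sigma$ if the image under $x$ of

$$U=[\sigma(c)-2\delta,\ \sigma(c+\delta)+2\delta]$$

has diameter at most $K\sqrt\delta$. A calm cell is an *error* if $|y(c+\delta)-y(c)|>LK\sqrt\delta$.

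Condition on $x$ and fix a skeleton for which at least half of the cells are calm. Its number of errors is binomial, with mean at least $p2^{n-1}$. By Chernoff's bound, it is below $p2^{n-2}$ with probability at most $\exp(-p2^{n-4})$. A union bound and Borel–Cantelli give, almost surely for all large $n$:

$$\text{for every skeleton with at least half of the cells calm, at least a fraction }p/4\text{ of the cells are errors.} \tag{5}$$

### F.3 AN EXACT ALIGNMENT WOULD MAKE FEW ERRORS

Suppose $\tau$ satisfies Eq. (3). Let $\sigma_n$ be the skeleton obtained by rounding $\tau$ down at block endpoints. Call a block *faithful* if $|\tau-\sigma_n|\le2\delta$ throughout it.

Being monotone, $\tau$ is differentiable at almost every $a$. Since $N$ is fixed, $\tau$ differs from an affine function by $o(\delta)$ on the block containing such an $a$. That block is therefore faithful for large $n$. By dominated convergence, the fraction of faithful blocks tends to one.

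For a cell in a faithful block, $U$ contains $\tau(c)$ and $\tau(c+\delta)$. By Eq. (3), the cell is not an error. So the fraction of errors for $\sigma_n$ tends to zero.

Finally, $\int_0^1\tau'\le1$, so the set where $\tau'<4$ has measure at least $3/4$. For $a$ in this set and large $n$, the cell containing $a$ satisfies

$$U\subset[\tau(c)-4\delta,\ \tau(c+\delta)+4\delta]\subset[\tau(a)-8\delta,\ \tau(a)+8\delta].$$

By Eq. (4), this cell is calm for a set of $n$ of lower density at least $3/4$. By Fatou's lemma, the Cesàro averages of the fraction of calm cells have lower limit at least $9/16$.

For infinitely many $n$, at least half of the cells are thus calm for $\sigma_n$, while the fraction of errors tends to zero. This contradicts (5). ■
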